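# On the Price of Reusing a Shiftable Control Barrier Function for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much is lost when one function $b$ is reused, in the form $b(x)+\lambda(t)$, as a Control Barrier Function (CBF) for all time-variations of a constraint. We consider minimal linear systems with a norm-bounded input and an output bound $\varepsilon+\gamma(t)$, where $\gamma$ is nonincreasing with values in $[0,1]$. The loss is the worst-case factor by which the certified set must be dilated to cover the viability kernel. If the zeros on the imaginary axis, if any, are semisimple, the least possible loss has exact order $\varepsilon^{-\theta}$ for an explicit rational $\theta\in[0,1/2)$. For single-input single-output systems, $\theta=\nu/(2\nu+r)$, where $r$ is the relative degree and $\nu$ the number of zeros in the open right half-plane. The lower bound needs no regularity of $b$, and a continuously differentiable shiftable CBF attains it up to a constant. Without the semisimplicity assumption, we characterize the systems for which the loss stays bounded as $\varepsilon\downarrow0$.

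**Index Terms.** Control Barrier Functions, Constrained Control, Time-Varying Systems, Viability, Performance Limitations

## I. Introduction

Time-varying constraints are often enforced by adding a function of time to a fixed barrier function,

$$B_{\lambda(\cdot)}(t,x):=b(x)+\lambda(t). \tag{1}$$

This form is used for temporal logic tasks [2] and for prescribed-time recovery [3]. Wiltz and Dimarogonas [1] call it *uniformly time-varying*. They show that a *shiftable* CBF $b$ can be computed once and then combined with every $\lambda$ that obeys a rate condition, and they note that this decoupling may be conservative. Feasibility conditions under input bounds are derived in [3], where quantifying the gap to the optimal rate of constriction is left open. Both works start from a given $b$. This leaves a basic question: *how conservative is the best possible $b$, if it has to serve all time-variations?*

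Zeros are known to limit performance in cheap control [4], in the trade-off between undershoot and settling time [5], and in stabilization under fixed output constraints [6]. They also govern the internal dynamics of safety filters [7] and the applicability of funnel control [8]. We compare each design with the viability kernel of the same constraint, in which such limitations are already accounted for. What we measure is the additional cost of reuse. To our knowledge, neither a lower bound over all $b$ nor an order-optimal design is available for it.

For minimal linear systems with norm bounds on input and output, and a smallest output tolerance $\varepsilon$, our contributions are the following.

1. For nonincreasing output bounds and semisimple imaginary-axis zeros, we determine the exact order of the least possible loss. Two step-shaped constraints force it, and an explicit shiftable CBF attains it.
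2. For nonincreasing bounds, we show that the loss is bounded in $\varepsilon$ exactly when the first nonzero Markov parameter has full row rank and the dynamics of the invariant zeros are Lyapunov stable. Otherwise it grows at least as a power of $1/\varepsilon$.
3. For single-input single-output (SISO) systems whose imaginary-axis zeros are simple, we show that no finite library of barriers removes the loss caused by an unstable zero. For these systems we also find the exact order for non-monotone bounds.

The construction uses Korobov's idea of defining a function implicitly through a family of Gramians [9], [10], and a Lyapunov identity from low-gain design [11]. The small-time scaling of reachable sets without output constraints is known [12], [13]; we extend it to a small output bound.

*Notation:* A class $\mathcal K$ function is continuous and strictly increasing on $\mathbb R_{\ge0}$ and vanishes at zero. An extended class $\mathcal K_e$ function has these properties on $\mathbb R$. The Euclidean unit ball is $\mathcal B$, and $a_+:=\max\{a,0\}$. For $Q\succeq0$, let $\mathcal E(Q):=Q^{1/2}\mathcal B$. For numbers, symmetric matrices and sets, $X\lesssim Y$ means $X\le KY$, $X\preceq KY$ and $X\subseteq KY$, respectively, where $K>0$ depends only on the system matrices. The same convention applies to $O(\cdot)$ and to the word "constant". We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

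## II. Preliminary Results

We first fix the setting and recall shiftable CBFs. We then state the normal form on which the analysis rests.

Consider the system

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad \|u\|\le1, \tag{2}$$

with $x\in\mathbb R^n$ and measurable inputs. Throughout, (2) is controllable and observable, $B$ has full column rank, and $C$ has full row rank. For $\varepsilon\in(0,1)$, the constraint is

$$x(t)\in\mathcal H_\gamma(t):=\{x \mid h(x)+\gamma(t)\ge0\},\qquad h(x):=\varepsilon-\|Cx\|. \tag{3}$$

We call $\gamma:\mathbb R_{\ge0}\to[0,1]$ a *schedule*. Schedules are nonincreasing unless stated otherwise. The step schedule $\gamma_{c,T}$ equals $c$ on $[0,T)$ and zero afterwards.

The *viability kernel* $\mathcal V(\gamma)$ is the set of initial states from which some admissible input ensures (3) for all $t\ge0$. It is convex and symmetric. Observability on the intervals $[t,t+1]$ gives $\|x(t)\|\lesssim1$ along every trajectory with $\|y\|\le2$.

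**Definition 1 (Shiftable CBF [1], differentiable case).** A continuously differentiable $b:\mathbb R^n\to\mathbb R$ is a *$\Lambda$-shiftable CBF*, $\Lambda>0$, if there is an extended class $\mathcal K_e$ function $\alpha$ such that

$$\sup_{\|u\|\le1}\tfrac{\partial b}{\partial x}(x)(Ax+Bu)\ge-\alpha(b(x))\qquad\text{whenever } b(x)\ge-\Lambda.$$

By [1, Thm. 4], (1) is then a time-varying CBF for every continuously differentiable $\lambda:\mathbb R_{\ge0}\to[0,\Lambda]$ with

$$\dot\lambda\ge-\alpha_\lambda(\lambda), \tag{4}$$

where $\alpha_\lambda$ is a convex or concave class $\mathcal K$ function with $\alpha_\lambda(\xi)\le-\alpha(-\xi)$ on $[0,\Lambda]$.

**Theorem 1 (Morse's Normal Form [14]).** There are matrices $F,L$ and bases of the state, input and output spaces in which $(M,B,C)$, with $M:=A+BF-LC$, is the direct sum of

- (a) a system $\dot\zeta_a=M_a\zeta_a$ without input or output,
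- (b) an observable system without input,
- (c) a controllable system without output, and
- (d) integrator chains $\eta_j^{(r_j)}=v_j$ with inputs $v_j$ and outputs $\eta_j$, where $j=1,\dots,\rho$ and $1\le r_1\le\dots\le r_\rho$.

The eigenvalues of $M_a$ are the invariant zeros, and the $r_j$ are the orders of the zeros at infinity. Minimality gives $\rho\ge1$. With $r:=r_1$, the first nonzero Markov parameter is $CA^{r-1}B=CM^{r-1}B$. We choose $F$ such that block (c) is Hurwitz.

**Assumption 1.** The eigenvalues of $M_a$ on the imaginary axis, if any, are semisimple.

Let $A_F:=A+BF=M+LC$. Let $\mathcal Z$ be the sum of the state space $\mathcal X_c$ of block (c) and the spectral subspace of $M_a$ for the closed left half-plane, and put $\mathcal Z_1:=\mathcal Z\cap\mathcal B$. The subspace $\mathcal Z$ lies in $\ker C$ and is $A_F$-invariant. Under Assumption 1, $A_F|_{\mathcal Z}$ is Lyapunov stable.

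With $e_j$ the input direction of chain $j$, define

$$g_{jk}:=A_F^{k-1}Be_j,\qquad 1\le j\le\rho,\quad 1\le k\le2n.$$

For $k\le r_j$, this is the basis vector whose coordinate is $\eta_j^{(r_j-k)}$. Hence $Cg_{jk}=0$ for $k<r_j$, the vector $Cg_{jr_j}$ is the output direction of chain $j$, and $g_{j,r_j+1}=LCg_{jr_j}$. Controllability yields

$$\mathcal X_c+\operatorname{span}\{g_{jk}\}=\mathbb R^n. \tag{5}$$

## III. The Price of Reuse

We define the loss of a design, state the main theorem, and prove its two parts in turn.

### A. Uniform Designs

**Definition 2 (Uniform Design).** A function $b:\mathbb R^n\to\mathbb R$ *serves* a schedule $\gamma$ with shift $\lambda_\gamma:\mathbb R_{\ge0}\to\mathbb R$ if the sets

$$\mathcal C_\gamma(t):=\{x\mid b(x)+\lambda_\gamma(t)\ge0\}$$

lie in $\mathcal H_\gamma(t)$ and are forward control invariant. The latter means that, for every $t_0$ and $x(t_0)\in\mathcal C_\gamma(t_0)$, some admissible input keeps $x(t)\in\mathcal C_\gamma(t)$ for all $t\ge t_0$.

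A *uniform design* is one function $b$ together with shifts with which it serves all schedules. It is *regular* if $b\le h$ is a $\Lambda$-shiftable CBF and every $\lambda_\gamma$ is continuously differentiable, takes values in $[0,\Lambda]$, and satisfies $\lambda_\gamma\le\gamma$ and (4).

Regular designs follow the procedure of [1]. General designs need not even be continuous.

**Definition 3 (Price of Reuse).** A design has *loss at most* $\kappa\ge1$ if $\mathcal V(\gamma)\subseteq\kappa\,\mathcal C_\gamma(0)$ for every schedule $\gamma$. The *price of reuse* $P(\varepsilon)$ is the infimum of such $\kappa$ over all uniform designs.

By linearity, a design with loss at most $\kappa$ certifies every state that remains viable when the input and output bounds are both divided by $\kappa$. The design may depend on $\varepsilon$.

### B. The Exact Order of the Price

For a nonzero vector $p\perp\mathcal Z$, let $J(p)$ be the set of those $j$ with $p^\top g_{jk}\ne0$ for some $k$, and let $k_j$ be the least such $k$. By (5), $J(p)$ is nonempty. Put

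$$q_j:=\min\{k_j/r_j,1\},\qquad l_j:=(k_j-r_j)_+,\qquad q:=\min_{j\in J(p)}q_j,$$

$$\Theta_p(\beta,l):=q\,\frac{r(\beta-q)+l}{r\beta+(1+q)l},$$

and define

$$\theta_p:=\min_{j\in J(p)}\max\{\Theta_p(0,k_j),\,\Theta_p(q_j,l_j)\},\qquad \theta:=\max_{0\ne p\perp\mathcal Z}\theta_p. \tag{6}$$

Only finitely many patterns $(k_j)$ occur, so $\theta$ is rational.

**Theorem 2 (Price of Reuse).** Under Assumption 1, $0\le\theta<1/2$ and

$$P(\varepsilon)\asymp\varepsilon^{-\theta}\qquad\text{for all }\varepsilon\in(0,1).$$

More precisely, the following hold for each $\varepsilon$.

1. There are two step schedules such that every function serving both incurs a loss $\gtrsim\varepsilon^{-\theta}$ on one of them.
2. There is a regular design with loss $\lesssim\varepsilon^{-\theta}$. One locally Lipschitz, time-invariant feedback renders all its sets $\mathcal C_\gamma(\cdot)$ forward invariant.

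*Remark 1.* One of the two schedules allows a large output for a short time, and the other a small output for a long time. The super-level sets of $b$ are nested. Therefore either the set used for the first schedule inherits the small amplitude of the second, or the set used for the second inherits the early deadline of the first.

### C. Proof of Theorem 2: Lower Bound

The proof uses four lemmas. The first two describe the kernels of step schedules. For $c,T\in(0,1]$, let

$$w_{jk}(c,T):=\min\big\{T^k,\ c^{\min\{k/r_j,1\}}\,T^{(k-r_j)_+}\big\},$$

$$\mathcal R(c,T):=\Big\{\sum_{j,k}a_{jk}g_{jk}\ \Big|\ |a_{jk}|\le w_{jk}(c,T)\Big\},\qquad \mathcal S(c):=\mathcal R(c,1)+\mathcal Z_1.$$

For $T=0$, we set all weights to zero. The weights are nonincreasing in $k$. Since $w_{jk}(c,1)\ge c$, (5) gives $c\mathcal B\lesssim\mathcal S(c)$. Since $w_{jk}\le c$ for $k\ge r_j$, we have $\|Cx\|\lesssim c$ on $\mathcal R(c,T)$.

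**Lemma 3.** Let $0<d\le c\le1$ and $T\in[0,1]$. If a trajectory of (2) satisfies $\|y(t)\|\le2c$ for $t\ge0$ and $\|y(t)\|\le2d$ for $t>T$, then $x(0)$ lies in a constant multiple of $\mathcal R(c,T)+\mathcal S(d)$.

*Proof.* Both $x$ and $v:=u-Fx$ are $O(1)$, and $\dot x=Mx+Bv+Ly$. Let $\zeta$ solve $\dot\zeta=M\zeta+Bv$ on $[0,2]$ with $\zeta(2)=x(2)$, and put $\eta:=C\zeta$. The difference $e:=x-\zeta$ satisfies

$$\dot e=Me+Ly=A_Fe+L\eta,\qquad e(2)=0.$$

The first form shows that $\eta=y-Ce$ is $O(c)$ on $[0,2]$ and $O(d)$ on $[T,2]$. The second gives

$$x(0)=\zeta(0)-\int_0^2e^{-A_Fs}L\eta(s)\,ds. \tag{7}$$

We estimate $\zeta$ block by block. Its component in $\mathcal Z$ is $O(1)$. The component of $x$ belonging to the open right half-plane eigenvalues of $M_a$ is a bounded solution of an antistable equation driven only by $y$. It is therefore $O(d)$ at time $2$, and the same component of $\zeta(0)$ is $O(d)$. By observability on $[1,2]$, block (b) of $\zeta$ and its output are $O(d)$ on all of $[0,2]$.

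For the chains, we use the Landau–Kolmogorov inequality [15, Ch. 2]. On an interval of length between $1$ and $2$, it states that

$$\|f^{(i)}\|_\infty\lesssim\|f\|_\infty^{1-i/r_j}\|f^{(r_j)}\|_\infty^{i/r_j}+\|f\|_\infty,\qquad 0\le i\le r_j.$$

Thus, for $0\le k\le r_j$, the derivative $\eta_j^{(r_j-k)}$ is $O(c^{k/r_j})$ on $[0,2]$ and $O(d^{k/r_j})$ on $[T,2]$. Taylor expansion at $T$ also bounds it on $[0,T]$ by a constant times

$$\sum_{i=0}^kT^id^{(k-i)/r_j}\lesssim T^k+d^{k/r_j}.$$

Combining the two bounds on $[0,T]$, we obtain

$$|\eta_j^{(r_j-k)}(t)|\lesssim w_{jk}(c,T)+w_{jk}(d,1),\qquad t\in[0,T],\quad 1\le k\le r_j. \tag{8}$$

As $d\mathcal B\lesssim\mathcal S(d)$, the term $\zeta(0)$ in (7) has the required form.

By the Cayley–Hamilton theorem, $e^{-A_Fs}=\sum_{l=1}^n\psi_l(s)A_F^{l-1}$ with $|\psi_l(s)|\lesssim s^{l-1}$ on $[0,2]$. Up to $O(d)$, the integral in (7) hence equals

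$$\sum_{j,l}g_{j,r_j+l}\int_0^2\psi_l(s)\eta_j(s)\,ds.$$

By (8) with $k=r_j$, each coefficient is bounded by a constant times $T^lw_{jr_j}(c,T)+d=w_{j,r_j+l}(c,T)+d$. ∎

For the next lemma, write $\Phi(Q,Y):=A_FQ+QA_F^\top+BY+Y^\top B^\top$.

**Lemma 4.** Let $c,T\in(0,1]$.

1. There are matrices $G(c,T)\succeq0$ and $H(c,T)$, continuous in $(c,T)$, with
$$G\asymp\sum_{j,k}w_{jk}(c,T)^2g_{jk}g_{jk}^\top,\qquad H^\top H\lesssim G,\qquad \Phi(G,H)\preceq-G/T.$$
In particular, $\mathcal E(G)\asymp\mathcal R(c,T)$.
2. If Assumption 1 holds and $c\ge\varepsilon$, then $\mathcal V(\gamma_{c,T})\asymp\mathcal R(c,T)+\mathcal S(\varepsilon)$.

*Proof.* Put $\mu:=2\|A_F\|+1$. For $p\in\mathbb R^n$ and $\tau\in(0,1]$, let $f(s):=\tau p^\top e^{-\tau A_Fs}g_{j1}$. This function solves the scalar linear differential equation whose characteristic polynomial is that of $-\tau A_F$, and $|f^{(k-1)}(0)|=\tau^k|p^\top g_{jk}|$.

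The two integral expressions below are norms of the initial data of this equation. They depend continuously on $\tau\in[0,1]$, because all characteristic roots have real part at most $(\mu-1)/2$. By compactness,

$$\int_0^1|f|\,ds\asymp\Big(\int_0^\infty e^{-\mu s}f^2\,ds\Big)^{1/2}\asymp\sum_{k=1}^{2n}\tau^k|p^\top g_{jk}|, \tag{9}$$

where the terms with $k>n$ are absorbed by the Cayley–Hamilton theorem.

Next, let $\tau_j:=\min\{T,c^{1/r_j}\}$ and $a_j:=\min\{1,c/T^{r_j}\}$. Distinguishing $c\ge T^{r_j}$ from $c<T^{r_j}$ gives

$$w_{jk}(c,T)=\max\{\tau_j^k,\ a_jT^k\}. \tag{10}$$

*Part 1.* Define

$$G_j(\tau):=\tau^2\int_0^\infty e^{-\mu s}e^{-\tau A_Fs}g_{j1}g_{j1}^\top e^{-\tau A_F^\top s}\,ds,\qquad H_j(\tau):=-\tfrac\tau2e_jg_{j1}^\top.$$

Integrating the derivative of the integrand yields $\Phi(G_j,H_j)=-\mu G_j/\tau$. By (9), $G_j(\tau)\asymp\sum_k\tau^{2k}g_{jk}g_{jk}^\top$, and hence $H_j^\top H_j\lesssim G_j$. In view of (10), $\tau_j\le T$ and $a_j\le1$, the matrices

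$$G:=\sum_j\big(G_j(\tau_j)+a_j^2G_j(T)\big),\qquad H:=\sum_j\big(H_j(\tau_j)+a_j^2H_j(T)\big)$$

have the claimed properties.

*Part 2.* The outer estimate is Lemma 3 with $d=\varepsilon$. For the inner estimate, let $\mathcal N_j(\tau)$ be the set of states of $\dot x=A_Fx+g_{j1}v_j$ that can be steered to zero in time $\tau$ with $|v_j|\le1$. Its support function at $p$ is $\int_0^1|f|\,ds$. By (9) and (10),

$$\mathcal R(c,T)\asymp\sum_j\big(\mathcal N_j(\tau_j)+a_j\mathcal N_j(T)\big).$$

The steering trajectories stay in $\mathcal N_j(\tau)$, where $\|x\|\lesssim1$ and $\|Cx\|\lesssim\tau^{r_j}$. By superposition, every point of $\mathcal R(c,T)$ can be steered to zero in time $T$ with $u=O(1)$ and $y=O(c)$.

Hence $\mathcal R(c,T)\lesssim\mathcal V(\gamma_{c,T})$ and $\mathcal R(\varepsilon,1)\lesssim\mathcal V(0)$. The feedback $u=Fx$ shows $\mathcal Z_1\lesssim\mathcal V(0)$. The claim follows because $\mathcal V(\gamma_{c,T})$ is convex and contains $\mathcal V(0)$. ∎

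For nonzero $p\perp\mathcal Z$, the support function of $\mathcal R(c,T)+\mathcal Z_1$ at $p$ is comparable to

$$w_p(c,T):=\max_{p^\top g_{jk}\ne0}w_{jk}(c,T)=\max_{j\in J(p)}\min\{T^{k_j},\,c^{q_j}T^{l_j}\}.$$

Whenever this comparison is used, $p$ is a fixed representative of one of the finitely many sets $\{(j,k)\mid p^\top g_{jk}\ne0\}$, so the constants are uniform. Note that $w_p(c,1)=c^q$.

**Lemma 5.** For every nonzero $p\perp\mathcal Z$, we have $0\le\theta_p<1/2$ and

$$\max_{\varepsilon\le c\le T^r\le1}\ \min\Big\{\frac{T^r}{c},\ \frac{w_p(c,1)}{w_p(c,T)},\ \frac{w_p(c,1)}{w_p(\varepsilon,1)}\Big\}=\varepsilon^{-\theta_p}. \tag{11}$$

*Proof.* Since $k_j\ge rq$,

$$\Theta_p(0,k_j)=\frac q{1+q}\Big(1-\frac{rq}{k_j}\Big)\in\Big[0,\frac q{1+q}\Big). \tag{12}$$

For an index with $q_j=q$, also $\Theta_p(q_j,l_j)<q/(1+q)$. Thus $0\le\theta_p<q/(1+q)\le1/2$.

Let $\kappa=\varepsilon^{-\vartheta}$ with $\vartheta\ge0$. The left-hand side of (11) is at least $\kappa$ if and only if some $(c,T)$ with $T\le1$ satisfies

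$$T^r\ge\kappa c,\qquad \kappa\,w_p(c,T)\le c^q,\qquad c\ge\varepsilon\kappa^{1/q}.$$

We may decrease $T$ until $T^r=\kappa c$. Every monomial $c^\beta T^l$ in $w_p$ has $\beta+l/r\ge q$, so $w_p/c^q$ is nondecreasing in $c$ along this curve. We may therefore also take $c$ minimal, which gives

$$c=\varepsilon^{1-\vartheta/q},\qquad T^r=\varepsilon^{1-\vartheta-\vartheta/q}.$$

The remaining conditions are $\vartheta\le q/(1+q)$ and $w_p(c,T)\le\varepsilon^q$. At this point, $c^\beta T^l\le\varepsilon^q$ is equivalent to $\vartheta\le\Theta_p(\beta,l)$. Both conditions thus hold exactly when $\vartheta\le\theta_p$. ∎

The last lemma contains the obstruction to reuse.

**Lemma 6 (Two Schedules).** Let $b$ serve two schedules $\gamma,\gamma'$, not necessarily monotone. Suppose that $\gamma$ vanishes on $[T,\infty)$ and $\gamma'(0)\le c$, where $c\in[0,1]$. Then

$$\mathcal C_\gamma(0)\subseteq\{x\mid\|Cx\|\le\varepsilon+c\}\qquad\text{or}\qquad\mathcal C_{\gamma'}(0)\subseteq\mathcal V(\gamma_{c,T}).$$

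*Proof.* Put $\ell:=\lambda_{\gamma'}(0)$. On $\mathcal C_{\gamma'}(0)$ we have $\|Cx\|\le\varepsilon+c$. If $\lambda_\gamma(0)\le\ell$, the first inclusion follows.

Otherwise, the set $\{t\in[0,T]\mid\lambda_\gamma(t)\ge\ell\}$ is nonempty. Let $t_*$ be its supremum, and choose $t_i\to t_*$ in the set. Any $x_0\in\mathcal C_{\gamma'}(0)$ lies in $\mathcal C_\gamma(t_i)$, so some admissible trajectory starts at $x_0$ at time $t_i$ and stays in $\mathcal C_\gamma(\cdot)$. For $t\in(t_*,T]$ we have $\mathcal C_\gamma(t)\subseteq\mathcal C_{\gamma'}(0)$, and hence $\|y(t)\|\le\varepsilon+c$. For $t\ge T$ we have $\|y(t)\|\le\varepsilon$.

Shift these trajectories to start at time zero. Along a subsequence, the inputs converge weakly-$*$ to an admissible input, and the states converge pointwise. The limit trajectory has $\|y\|\le\varepsilon+c$ for $t>0$ and $\|y\|\le\varepsilon$ for $t>T-t_*$. By continuity of $y$, it follows that $x_0\in\mathcal V(\gamma_{c,T})$. ∎

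*Proof of Theorem 2, part 1.* Choose $p$ with $\theta_p=\theta$ and a maximizer $(c,T)$ in (11). Let $b$ serve $\gamma_{1,T}$ and $\gamma_{c,1}$, each with loss at most $\kappa$, and apply Lemma 6 to this pair.

By Lemma 4, $\mathcal V(\gamma_{1,T})$ contains a constant multiple of $T^rg_{1r}$, and $Cg_{1r}\ne0$. The first alternative therefore gives $\kappa\gtrsim T^r/c$. The second gives

$$\mathcal S(c)\lesssim\mathcal V(\gamma_{c,1})\subseteq\kappa\mathcal V(\gamma_{c,T})\lesssim\kappa\big(\mathcal R(c,T)+\mathcal S(\varepsilon)\big).$$

Evaluating support functions at $p$ yields $w_p(c,1)\lesssim\kappa\max\{w_p(c,T),w_p(\varepsilon,1)\}$. In both cases, (11) implies $\kappa\gtrsim\varepsilon^{-\theta}$. ∎

### D. Proof of Theorem 2: Construction of the Shiftable CBF

In this subsection, $\kappa:=\varepsilon^{-\theta}$. We tie the output amplitude to the remaining time through

$$c(T):=T^r/\kappa. \tag{13}$$

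*Step 1 (Nested ellipsoids).* For $\tau\in(0,1]$, let $G[\tau]$ and $H[\tau]$ be the matrices of Lemma 4 at $(c(\tau),\tau)$. Extend them as constants to $\tau>1$, and put

$$\bar G(T):=\int_0^{T_+}G[\tau]\,\frac{d\tau}\tau,\qquad \bar H(T):=\int_0^{T_+}H[\tau]\,\frac{d\tau}\tau.$$

Since $G[\tau]=O(\tau^2)$ and $H[\tau]=O(\tau)$, the function $\bar G$ is continuously differentiable on $\mathbb R$ and $\bar H$ is Lipschitz.

Each weight $w_{jk}(c(\tau),\tau)$ is the minimum of two monomials in $\tau$ with exponents in $[1/n,2n]$. Hence, for $0<\tau\le T\le1$,

$$(\tau/T)^{4n}G[T]\lesssim G[\tau]\lesssim(\tau/T)^{2/n}G[T].$$

Integration gives $\bar G(T)\asymp G[T]$. It also gives, for every $p\in\mathbb R^n$,

$$\|\bar H(T)p\|\lesssim\int_0^T(p^\top G[\tau]p)^{1/2}\,\frac{d\tau}{\tau}\lesssim(p^\top G[T]p)^{1/2}.$$

Consequently, there is a constant $\sigma\in(0,1]$ such that, for $T\in(0,1]$,

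$$\bar H^\top\bar H\lesssim\bar G,\qquad \Phi(\bar G,\bar H)\preceq-\frac{\bar G(T)}T\preceq-\sigma\frac{G[T]}T=-\sigma\bar G'(T). \tag{14}$$

Let $\Pi_c$ be the orthogonal projector onto $\mathcal X_c$. By Assumption 1, and since block (c) is Hurwitz, there is $Q_{\mathcal Z}\succeq0$ with range $\mathcal Z$ and $\Phi(Q_{\mathcal Z},0)\preceq-\Pi_c$. Put

$$Q_0:=G(\varepsilon,1)+Q_{\mathcal Z},\qquad Y_0:=H(\varepsilon,1).$$

By (5), $Q_0\succ0$ and $\Phi(Q_0,Y_0)\preceq-G(\varepsilon,1)-\Pi_c\prec0$. Choose $\delta\in(0,1]$ with $\Phi(Q_0,Y_0)\preceq-\delta Q_0$. The number $\delta$ may depend on $\varepsilon$; no constant below depends on $\delta$.

With a constant $s_0>0$ to be fixed in Step 2, define for $T>-1/\delta$

$$Q(T):=s_0^2\big((1+\delta T)Q_0+\bar G(T)\big),\qquad Y(T):=s_0^2\big((1+\delta T)Y_0+\bar H(T)\big).$$

Then $Q'\succ0$. By (14),

$$\Phi(Q,Y)\preceq-\sigma Q'\ \text{ on }[0,1],\qquad \Phi(Q,Y)\preceq0\ \text{ on }(-1/\delta,0). \tag{15}$$

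For $T\le1$ we have $Y^\top Y\lesssim s_0^2Q$ and $Q\lesssim s_0^2I$. For all $T>-1/\delta$,

$$\|CQ(T)C^\top\|\lesssim s_0^2\Big((1+T_+)\varepsilon^2+\int_0^{T_+}c(\tau)^2\frac{d\tau}\tau\Big)\lesssim s_0^2\big(\varepsilon^2+c(T_+)^2\big). \tag{16}$$

The last step uses $c(T)\ge\varepsilon T$ for $T\ge1$.

*Step 2 (Feedback).* For $x\ne0$, the function $T\mapsto x^\top Q(T)^{-1}x$ decreases from $\infty$ to $0$ with negative derivative. Let $\hat T(x)$ be the point where it equals one, and set $\hat T(0):=-1/\delta$. Near the origin, $\hat T(x)=(s_0^{-2}x^\top Q_0^{-1}x-1)/\delta$. Together with the implicit function theorem, this shows that $\hat T$ is continuously differentiable on $\mathbb R^n$. Its sublevel sets are the ellipsoids $\mathcal E(Q(T))$.

Consider the feedback

$$u(x):=Fx+Y(\hat T(x))\,Q(\hat T(x))^{-1}x,\qquad u(0):=0. \tag{17}$$

It is linear near the origin and locally Lipschitz everywhere. Where $\hat T\le1$, Step 1 gives $\|u(x)\|\lesssim s_0$. Using also (16), we fix $s_0$ so small that

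$$\|u(x)\|\le1\ \text{ if }\hat T(x)\le1,\qquad \|Cx\|\le\tfrac12\sqrt{\varepsilon^2+c(\hat T(x)_+)^2}\ \text{ for all }x. \tag{18}$$

With $p:=Q^{-1}x$, differentiating $x^\top Q(\hat T)^{-1}x=1$ along the closed loop gives

$$(p^\top Q'p)\,\tfrac{d}{dt}\hat T=2p^\top\dot x=p^\top\Phi(Q,Y)p.$$

By (15),

$$\tfrac d{dt}\hat T\le-\sigma\ \text{ if }\hat T\in[0,1],\qquad \tfrac d{dt}\hat T\le0\ \text{ if }\hat T<0. \tag{19}$$

*Step 3 (Barrier function).* Let $b(x):=-\phi(\hat T(x))$, where

$$\phi(T):=\begin{cases}\sqrt{\varepsilon^2+c(T)^2}-\varepsilon&\text{if }T\ge0,\\ -\tfrac\varepsilon2(\delta T)^2&\text{if }-1/\delta\le T<0.\end{cases}$$

The function $\phi$ is continuously differentiable and strictly increasing, with $\phi'(0)=0$. By (18), $b\le h$.

For $\xi\ge0$, put $z:=\xi+\varepsilon$ and

$$\alpha_\lambda(\xi):=\sigma\phi'(\phi^{-1}(\xi))=\sigma r\kappa^{-1/r}\Big(z-\frac{\varepsilon^2}z\Big)^{1-\frac1r}\Big(1-\frac{\varepsilon^2}{z^2}\Big)^{\frac1{2r}}.$$

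Both bracketed terms are concave class $\mathcal K$ functions of $\xi$, and the exponents sum to at most one. Hence $\alpha_\lambda$ is a concave class $\mathcal K$ function. Let $\alpha$ be its odd extension. By (19), the feedback (17) gives $\dot b\ge-\alpha(b)$ wherever $b\ge-\phi(1)$. Thus $b$ is $\Lambda$-shiftable with $\Lambda=\phi(1)$.

*Step 4 (Shifts).* Given a schedule $\gamma$, define

$$T_0:=\sup\{T\in[0,1]\mid c(T)\le\gamma(T/\sigma)\},\qquad \lambda_\gamma(t):=\phi\big((T_0-\sigma t)_+\big), \tag{20}$$

and put $c_0:=c(T_0)$. Monotonicity of $\gamma$ gives $\gamma(t)\ge c_0$ for $t<T_0/\sigma$. If $T_0<1$, it also gives $\gamma(t)\le c_0$ for $t>T_0/\sigma$.

Since $\phi(T)\le c(T)$ for $T\ge0$, we have $\lambda_\gamma\le\gamma$. The shift is continuously differentiable and satisfies (4) with equality. By (19), the sets

$$\mathcal C_\gamma(t)=\{x\mid\hat T(x)\le(T_0-\sigma t)_+\}$$

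are forward invariant under (17). We have thus obtained a regular design, and

$$\mathcal C_\gamma(0)=\mathcal E(Q(T_0))\asymp\mathcal R(c_0,T_0)+\mathcal S(\varepsilon). \tag{21}$$

*Step 5 (Loss).* With $d:=\max\{c_0,\varepsilon\}$, we claim that

$$\mathcal V(\gamma)\lesssim\mathcal R(1,T_0)+\mathcal S(d). \tag{22}$$

If $T_0<\sigma$, this is Lemma 3 with $c=1$ and $T=T_0/\sigma$, because $w_{jk}(1,T)=T^k$. If $T_0\ge\sigma$, the right-hand side contains a ball of constant radius by (5), while $\mathcal V(\gamma)\lesssim\mathcal B$.

From $c_0\ge T_0^{r_j}/\kappa$ we get $w_{jk}(c_0,T_0)\ge T_0^k/\kappa$, and hence $\mathcal R(1,T_0)\subseteq\kappa\mathcal R(c_0,T_0)$. It remains to cover $\mathcal S(c_0)$ when $c_0>\varepsilon$. For every nonzero $p\perp\mathcal Z$,

$$w_p(c_0,1)\le\kappa\max\{w_p(c_0,T_0),\,w_p(\varepsilon,1)\}. \tag{23}$$

Indeed, if (23) failed, the last two ratios in (11) would exceed $\kappa$ at $(c_0,T_0)$, while the first equals $\kappa$. A slightly smaller $c$ would make all three exceed $\kappa\ge\varepsilon^{-\theta_p}$, contradicting Lemma 5.

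Now fix an index pair $i=(j,k)$. Let $I$ be the set of pairs $i'$ with

$$\kappa\max\{w_{i'}(c_0,T_0),\,w_{i'}(\varepsilon,1)\}\ge w_i(c_0,1).$$

Then $g_i\in\mathcal Z+\operatorname{span}\{g_{i'}\mid i'\in I\}$, since a vector $p$ orthogonal to this subspace but not to $g_i$ would violate (23). There are finitely many pairs $(i,I)$, so the coefficients of this representation can be chosen $O(1)$. Summing over $i$ gives

$$\mathcal S(c_0)\lesssim\kappa\big(\mathcal R(c_0,T_0)+\mathcal S(\varepsilon)\big).$$

With (21) and (22), we conclude that $\mathcal V(\gamma)\lesssim\kappa\,\mathcal C_\gamma(0)$. This proves part 2 of Theorem 2. ∎

### E. Discussion

In the setting of Theorem 2, differentiability of $b$, the rate condition (4) and concavity of $\alpha_\lambda$ together cost only a constant factor. The unbounded part of the loss comes from using one nested family of sets. The gradient of the constructed $b$ vanishes on $\{b=0\}$. This is permitted in [1], and invariance was proved directly from (19).

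The design adapts to a new schedule through the single number $T_0$ in (20). Moreover, when $\theta>0$, it deliberately holds back. The input bound would allow an output of size $T^r$ to be removed in time $T$, whereas (13) admits only the fraction $\varepsilon^\theta$ of it.

## IV. Relation of the Price and the System Zeros

Formula (6) simplifies when all zeros at infinity have the same order. This covers all single-input systems, all single-output systems, and constraints on the full state.

**Corollary 7.** Let Assumption 1 hold and $r_1=\dots=r_\rho=r$. Let $\nu\ge0$ be the least integer with

$$\mathcal Z+\operatorname{im}[B,AB,\dots,A^{r+\nu-1}B]=\mathbb R^n.$$

Then

$$P(\varepsilon)\asymp\varepsilon^{-\nu/(2\nu+r)}.$$

For a SISO system, $\nu$ is the number of zeros in the open right half-plane, counted with multiplicity. For invertible $C$, we have $r=1$, and $\nu+1$ is the controllability index.

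*Proof.* Here $w_p=w_{1k}$ with $k=\min_jk_j$. The images of the truncated controllability matrices are feedback invariant, so the largest $k$ that occurs is $r+\nu$.

If $k\le r$, the middle ratio in (11) equals one, and $\theta_p=0$. If $k=r+l$ with $l\ge1$, the three ratios are $T^r/c$, $T^{-l}$ and $c/\varepsilon$. They satisfy

$$(T^r/c)^l\,(T^{-l})^r\,(c/\varepsilon)^l=\varepsilon^{-l}.$$

Their minimum is therefore at most $\kappa:=\varepsilon^{-l/(2l+r)}$, with equality at $c=\varepsilon\kappa$ and $T=\kappa^{-1/l}$. This value is largest for $l=\nu$.

For a SISO system, blocks (b) and (c) are absent. The quotient by $\mathcal Z$ is a controllable single-input system whose dimension is $r$ plus the number of open right half-plane zeros. For invertible $C$, we have $\mathcal Z=\{0\}$, and $CB$ has full column rank, so all $r_j$ equal one. ∎

The next result does not require Assumption 1.

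**Theorem 8 (Bounded Price).** The price $P(\varepsilon)$ is bounded as $\varepsilon\downarrow0$ if and only if $CA^{r-1}B$ has full row rank and $\dot\zeta_a=M_a\zeta_a$ is Lyapunov stable. Otherwise, $P(\varepsilon)\gtrsim\varepsilon^{-\vartheta}$ for some $\vartheta>0$.

*Proof. Case 1 (Assumption 1 holds).* If $r_\rho>r$, let $p$ be the coordinate functional of $g_{\rho1}$ in the normal form. Then $rq\le r/r_\rho<1$, and (12) gives $\theta\ge\theta_p>0$.

If all $r_j$ equal $r$, Corollary 7 shows that $\theta=0$ exactly when $\mathcal Z$ and the chains span $\mathbb R^n$. This means that block (b) is absent and $M_a$ has no eigenvalue in the open right half-plane. Finally, $CM^{r-1}B$ has full row rank exactly when block (b) is absent and all $r_j$ equal $r$. The claim follows from Theorem 2.

*Case 2 (Assumption 1 fails).* Then $M_a$ is not Lyapunov stable, and we show that $P(\varepsilon)\gtrsim\varepsilon^{-1/(2n)}$. Put $c:=\sqrt\varepsilon$. There are $\omega\in\mathbb R$ and complex row vectors $p_1\ne0$ and $p_2$, supported on block (a), with

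$$p_1M=\mathrm i\omega p_1,\qquad p_2M=\mathrm i\omega p_2+p_1.$$

The signals $z_k:=e^{-\mathrm i\omega t}p_kx$ satisfy $\dot z_1=O(\|y\|)$ and $\dot z_2=z_1+O(\|y\|)$. Along a trajectory that is viable for $\gamma_{c,1}$, the signal $z_2$ is $O(1)$. Integration over $[1,1+s]$ thus gives

$$s|z_1(1)|\lesssim1+\varepsilon s+\varepsilon s^2.$$

Taking $s=\varepsilon^{-1/2}$ and integrating $\dot z_1$ over $[0,1]$, we obtain

$$|p_1x|\lesssim c\qquad\text{on }\mathcal V(\gamma_{c,1}). \tag{24}$$

Next we find a state with a much larger value of $|p_1x|$ that is viable for the constant schedule $c$. By Brunovský's normal form [16], the smooth trajectories are parametrized as $x=X(\frac d{dt})\xi$ and $u=U(\frac d{dt})\xi$. Here $X,U$ are polynomial matrices, and the free signal $\xi$ is a linear function of $x$. By the Smith form [16], a unimodular change of $\xi$ gives $CX=W\Sigma$, with $W$ unimodular and $\Sigma$ rectangular diagonal.

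Choose $x_0$ in the generalized eigenspace of $M_a$ at $\mathrm i\omega$ with $p_1x_0=1$. The complex trajectory $e^{A_Ft}x_0$ has zero output. It corresponds to $\xi(t)=e^{\mathrm i\omega t}\pi(t)$ with a polynomial $\pi$ of degree less than $n$, and $\Sigma(\frac d{dt})\xi=0$. Whenever $\Sigma_{jj}\ne0$, either $\pi_j=0$ or its degree is less than the multiplicity of $\mathrm i\omega$ as a root of $\Sigma_{jj}$.

Let $\chi$ be smooth, equal to one near $0$ and zero on $[1,\infty)$. With $N:=c^{-1/n}$, the degree bound gives

$$\Sigma(\tfrac d{dt})\big[\chi(t/N)\xi(t)\big]=O(1/N).$$

The signal $N^{1-n}\chi(t/N)\xi(t)$ therefore generates a trajectory with $u=O(1)$, $y=O(c)$ and initial state $c^{1-1/n}x_0$. A constant multiple of its real or imaginary part is viable for the constant schedule $c$ and has $|p_1x(0)|\gtrsim c^{1-1/n}$.

Apply Lemma 6 to $\gamma_{1,1}$ and the constant schedule $c$. By controllability, $\mathcal B\lesssim\mathcal V(\gamma_{1,1})$, so the first alternative gives a loss $\gtrsim1/c$. By (24), the second gives a loss $\gtrsim c^{-1/n}=\varepsilon^{-1/(2n)}$. ∎

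*Remark 2.* For square systems, the conditions are a strict relative degree and a weak minimum phase property. Apart from the marginally stable case, these are the standard structural hypotheses of funnel control [8]. Shiftable CBFs apply beyond this class, but among square linear systems they can be reused at bounded loss only within it.

## V. On Libraries of Barriers and Non-Monotone Schedules

One may try to reduce the loss by precomputing several barriers. A *library of size $N$* consists of $N$ functions, with each schedule served by one of them. Its loss is defined as in Definition 3.

**Proposition 9.** Under the hypotheses of Corollary 7 with $\nu\ge1$, every library of size $N$ has loss $\gtrsim\varepsilon^{-\nu/(\nu+N(\nu+r))}$.

*Proof.* Denote this power of $\varepsilon$ by $\kappa_N$. For $i=0,\dots,N$, put

$$c_i:=\varepsilon\kappa_N^{N+1-i},\qquad T_i:=\kappa_N^{(i-N)/\nu}.$$

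Then $c_0=T_0^r$, and hence $\varepsilon\le c_i\le T_i^r\le1$. Two schedules $\gamma_{c_i,T_i}$ and $\gamma_{c_j,T_j}$ with $i<j$ are served by the same function. Apply Lemma 6 with $(c,T)=(c_j,T_i)$, and describe the kernels by Lemma 4.

Since $c_ig_{1r}\in\mathcal R(c_i,T_i)$, the first alternative gives a loss $\gtrsim c_i/c_j\ge\kappa_N$. For the second, take $p$ with $w_p=w_{1,r+\nu}$. The loss is then

$$\gtrsim\frac{c_jT_j^\nu}{\max\{c_jT_i^\nu,\varepsilon\}}=\kappa_N.\qquad∎$$

The framework of [1] also admits constraints that relax over time. Let $\bar P(\varepsilon)$ be the price when all functions $\gamma:\mathbb R_{\ge0}\to[0,1]$ must be served.

**Proposition 10.** Consider a SISO system satisfying Assumption 1. If $\nu\ge1$, then $\bar P(\varepsilon)\asymp\varepsilon^{-1}$. If $\nu=0$, then $\bar P(\varepsilon)\asymp\varepsilon^{-(r-1)/r}$.

*Proof.* For the lower bounds, let $\gamma'(t):=\min\{t,1\}$. Steering to the origin in unit time shows that $\ker C\cap\mathcal B\lesssim\mathcal V(\gamma')$. Apply Lemma 6 to $\gamma_{1,1}$ and $\gamma'$ with $c=0$. For a design with loss at most $\kappa$, either $\kappa\gtrsim1/\varepsilon$ or, by Lemma 3,

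$$\ker C\cap\mathcal B\lesssim\kappa\mathcal S(\varepsilon).$$

If $\nu\ge1$, then $\ker C$ contains an unstable direction of block (a), whose coordinate is $O(\varepsilon)$ on $\mathcal S(\varepsilon)$. If $r\ge2$, it contains $g_{1,r-1}$, whose coordinate is $O(\varepsilon^{(r-1)/r})$ there. For $\nu=0$ and $r=1$, the lower bound is trivial.

For the upper bounds, apply the design of Section III-D to the nonincreasing schedule $\underline\gamma(t):=\inf_{s\le t}\gamma(s)$. As $\varepsilon\mathcal B\lesssim\mathcal S(\varepsilon)$, its loss is $O(1/\varepsilon)$.

If $\nu=0$, then $c(T)=T^r$. Put $\tau:=\max\{T_0,\varepsilon^{1/r}\}$. By (21), the certified set contains a constant multiple of

$$\mathcal Z_1+\sum_{k=1}^r[-\tau^k,\tau^k]\,g_{1k}.$$

If $2\tau\le1$, then (20) gives $\underline\gamma(2\tau/\sigma)<(2\tau)^r$. Every viable trajectory thus has $|y|\lesssim\tau$ at some time in $[0,2\tau/\sigma]$. Since $\dot y=O(1)$, it follows that $|y(0)|\lesssim\tau$, which also holds trivially if $2\tau>1$. On $\mathcal V(\gamma)$, the coordinate $y(0)$ of $g_{1r}$ is therefore $O(\tau)$, and all other coordinates are $O(1)$. The loss is $\lesssim\tau^{1-r}\le\varepsilon^{-(r-1)/r}$. ∎

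## VI. Examples

We evaluate the price for three classes of systems, with nonincreasing schedules throughout.

### A. Double Integrator

Consider a double integrator in any dimension, such as the linearized quadcopter in [1] after compensating gravity. For a position constraint, $r=2$ and $\nu=0$, so the price is bounded. For a constraint on the full state, $r=\nu=1$ and $P(\varepsilon)\asymp\varepsilon^{-1/3}$.

In the latter case, the critical values are $c=\varepsilon^{2/3}$ and $T=\varepsilon^{1/3}$. By Lemma 4, the kernels are comparable to boxes with the following half-widths.

| Schedule | Position | Velocity |
|---|---|---|
| $\gamma_{1,T}$ | $\varepsilon^{2/3}$ | $\varepsilon^{1/3}$ |
| $\gamma_{c,1}$ | $\varepsilon^{2/3}$ | $\varepsilon^{2/3}$ |
| $\gamma_{c,T}$ | $\varepsilon$ | $\varepsilon^{2/3}$ |

The first two kernels are nested up to constants, so their shapes at time zero reveal no conflict. Nevertheless, Lemma 6 forces a loss of order $\varepsilon^{-1/3}$, either in the velocity for the first schedule or in the position for the second.

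### B. Cart with Pendulum

Consider a linearized frictionless cart with a pendulum of length $l$, a force input, and a constraint on the cart position. Here $r=2$. At the hanging equilibrium, the zeros are $\pm\mathrm i\sqrt{g/l}$ and the price is bounded. At the upright equilibrium, they are $\pm\sqrt{g/l}$ and $P(\varepsilon)\asymp\varepsilon^{-1/4}$.

### C. Integrator Chains of Different Lengths

Consider parallel integrator chains with shortest length $r$ and longest length $R$. An index with $q_j=q$ has $k_j=qr_j$ and $l_j=0$, so

$$\theta_p\le\frac q{1+q}\Big(1-\frac r{r_j}\Big)\le\frac{R-r}{2R}.$$

Equality holds when $p$ is the output of a longest chain. Hence $\theta=(R-r)/(2R)$, and the price can be unbounded without any finite zero.

Couplings matter as well. The system $\dot y_1=u_1$, $\dot y_2=z$, $z^{(4)}=u_2$ has $\theta=2/5$. Replacing the second equation by $\dot y_2=z+y_1$ changes neither the finite nor the infinite zeros. Now $q=1$ forces $k_1\le2$ and $\theta_p\le1/3$. Otherwise $q\le4/5$ is attained by the second chain, and $\theta_p\le16/45$, with equality for the functional $z$. Thus the coupled system has $\theta=16/45$.

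## VII. Conclusion

We determined the order of the loss incurred by reusing one barrier function for all tightening output-norm constraints of an input-constrained minimal linear system with semisimple imaginary-axis zeros. The obstruction is a conflict between an early deadline and a small amplitude, and a shiftable CBF built from Gramians balances the two optimally up to a constant. We also characterized bounded loss without the assumption on the zeros.

The constants depend on the system and were not optimized. The exact order remains open for Jordan blocks on the imaginary axis and for libraries of more than one barrier. A further question is the corresponding exponent for nonholonomic systems such as the unicycle.

## References

[1] A. Wiltz and D. V. Dimarogonas, "On uniformly time-varying control barrier functions," arXiv:2509.15037, 2025.

[2] L. Lindemann and D. V. Dimarogonas, "Control barrier functions for signal temporal logic tasks," *IEEE Control Syst. Lett.*, vol. 3, 2019.

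[3] D. Gadginmath, A. Allibhoy, and F. Pasqualetti, "Constricting tubes for prescribed-time safe control," arXiv:2603.17003, 2026.

[4] H. Kwakernaak and R. Sivan, "The maximally achievable accuracy of linear optimal regulators and linear optimal filters," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[5] K. Lau, R. H. Middleton, and J. H. Braslavsky, "Undershoot and settling time tradeoffs for nonminimum phase systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[6] A. Saberi, J. Han, and A. A. Stoorvogel, "Constrained stabilization problems for linear plants," *Automatica*, vol. 38, 2002.

[7] J. J. Choi, C. J. Tomlin, S. Sastry, and K. Sreenath, "When are safety filters safe? On minimum phase conditions of control barrier functions," arXiv:2508.07684, 2025.

[8] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449, 2023.

[9] V. I. Korobov, "A general approach to the solution of the bounded control synthesis problem in a controllability problem," *Mat. Sbornik*, vol. 109, 1979.

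[10] A. Polyakov, D. Efimov, and W. Perruquetti, "Finite-time and fixed-time stabilization: Implicit Lyapunov function approach," *Automatica*, vol. 51, 2015.

[11] B. Zhou, G. Duan, and Z. Lin, "A parametric Lyapunov equation approach to the design of low gain feedback," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[12] T. I. Seidman, "How violent are fast controls?" *Math. Control Signals Syst.*, vol. 1, 1988.

[13] E. Goncharova and A. Ovseevich, "Birth of the shape of a reachable set," arXiv:1312.4155, 2013.

[14] A. S. Morse, "Structural invariants of linear multivariable systems," *SIAM J. Control*, vol. 11, 1973.

[15] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[16] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.
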